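# A short proof of a corrected limit theorem for efficient estimation by reproducing kernel Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimation in a semiparametric model requires a projection onto the nuisance scores. Imaizumi (2014) proposed to compute this projection with a reproducing kernel, and stated that the resulting estimator is asymptotically normal with the efficient variance. We show that this theorem is false or empty as printed: wherever its estimating equation is defined, it reads $0=0$. We replace the estimated projection by a ridge projection, correct a sign in the variance, and give a short, self-contained proof of the corrected theorem. We assume consistency, smoothness and orthogonality conditions, that the scores are bounded in a reproducing kernel Hilbert space, and that the efficient path belongs to such a space. We also add rate conditions. For Lipschitz scores they can be met whenever the nuisance error is $O_p(n^{-c})$ with $c>1/4$, and this threshold is sharp.

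## 1 Introduction

In a semiparametric model, a vector $\theta$ is estimated in the presence of an unknown function $\eta$. The partially linear model and the Cox model are familiar cases. Given a criterion $m(Z,\theta,\eta)$ and observations $Z_1,\dots,Z_n$, the classical theory [1], [11] leads to the *efficient score equation*

$$
\frac1n\sum_{i=1}^n\Big[(I-\Pi_{\theta,\eta})\frac{\partial m}{\partial\theta}\Big](Z_i)=0, \tag{1}
$$

where $\Pi_{\theta,\eta}$ projects onto the scores for $\eta$. This projection often has no closed form.

Several methods avoid the analytic calculation. Imaizumi [4] represents the score operator in a *reproducing kernel Hilbert space* (RKHS) and substitutes a matrix for $\Pi_{\theta,\eta}$. Sancetta [8] estimates projections in an RKHS to remove the effect of nuisance functions from tests. These two works are the closest to the construction below. In [2] and [10], a correcting direction is learned by minimizing an empirical risk. In [3], an initial estimate is updated along RKHS submodels.

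Our subject is the main result of [4], its Theorem 2. All references are to the manuscript of December 2014, which is marked as preliminary; we have not examined the full text of the conference version [5]. The argument in [4] combines a representation of operators, Talagrand's inequality, a perturbation bound for an inverse operator, a bracketing entropy condition, and the limit theorem of Ma and Kosorok [6].

**We do not prove the theorem as printed, because it is false or empty** (Proposition 1). We prove a corrected theorem (Theorem 1), which differs in four ways.

1. The estimated projection is a ridge projection.
2. A sign in the Hessian is corrected.
3. The RKHS smoothness of the scores and of the efficient path, implicit in [4], is an explicit assumption.
4. Conditions are added that relate the penalty to the estimation errors.

The corrected theorem still treats a general criterion, any dimension of $\theta$, and any method of estimating $\eta$ that meets the assumptions. It uses no sample splitting.

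The proof is shorter because it never estimates an operator. Equation (1) needs the projection of only one function for each coordinate of $\theta$, and the normal equation of a ridge regression controls that projection directly. Two second moment calculations bound all the sampling errors. None of the five tools listed above is used. We need only elementary Hilbert space theory, Markov's inequality and the central limit theorem.

The individual techniques are known. Lemma 1 is a form of the eigenvalue calculation of Mendelson [7] and Zhang [12]. The final expansion follows the usual treatment of efficient score equations [6], [11, Section 25.8], and its remainder is a product of two errors, as in [2] and [10]. The general theorem in [11] assumes that the estimated score converges, has negligible bias and lies in a Donsker class. Here the required bounds on the estimated score are proved.

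Section 2 introduces the model. Section 3 gives the estimator and the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the Appendix; Parts B and C contain the whole proof of Theorem 1.

## 2 Semiparametric model and efficient score

### 2.1 Semiparametric model

Let $Z_1,\dots,Z_n$ be independent with law $P$ on $\mathcal Z$. Write $Pf=Ef(Z)$, $P_nf=n^{-1}\sum_i f(Z_i)$ and $\|f\|_2^2=P|f|^2$. The parameter is $\xi=(\theta,\eta)$, where $\theta\in\mathbb R^p$ and $\eta$ lies in a normed space $\mathcal H$. A subscript $0$ denotes evaluation at the true value $\xi_0=(\theta_0,\eta_0)$.

The score for $\theta$, and the score for $\eta$ along a path $a$, are

$$
m_{1,\xi}=\frac{\partial}{\partial\theta}m(\cdot,\theta,\eta),\qquad
B_\xi a=m_{2,\xi}[a]=\frac{d}{dt}m(\cdot,\theta,\eta+ta)\Big|_{t=0}.
$$

A further subscript $1$ or $2$ denotes a further derivative in $\theta$ or $\eta$. The true value satisfies the first order conditions

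$$
Pm_{1,0}=0,\qquad PB_0a=0\quad\text{for all }a. \tag{2}
$$

### 2.2 Efficient derivative path and score

The efficient paths $A^*=(a_1^*,\dots,a_p^*)$ are such that $B_0a_j^*$ is the $L^2(P)$ projection of the $j$th coordinate of $m_{1,0}$ onto the closure of the range of $B_0$. Put $\psi_\xi=m_{1,\xi}-B_\xi A^*$, where operators act on each coordinate. Then $\psi_0$ is the efficient score, and

$$
P[\psi_0\,B_0a]=0\quad\text{for all }a. \tag{3}
$$

With all second derivatives evaluated at $\xi_0$, define

$$
H_*=P\big[m_{11}-m_{21}[A^*]\big],\qquad \Sigma^*=P[\psi_0\psi_0^T], \tag{4}
$$

and $D[b]=P\big[m_{12}[b]-m_{22}[A^*][b]\big]$ for $b\in\mathcal H$.

Following [4], we call $H_*^{-1}\Sigma^*H_*^{-T}$ the efficient variance. It is the semiparametric information bound when $m$ is the log likelihood of a regular model. We claim no optimality for other criteria.

### 2.3 Conditions for estimation

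Let $\hat\xi=(\hat\theta,\hat\eta)$ be an estimator, and let $\mathcal M$ be a fixed set of parameters containing $\xi_0$.

**Assumption 1.**

**i. Consistency.** *We have $\hat\theta-\theta_0=o_p(1)$ and $\|\hat\eta-\eta_0\|=O_p(n^{-c_1})$ for some $c_1>0$. With probability tending to one, $\hat\xi\in\mathcal M$.*

**ii. Invertibility.** *The matrix $H_*$ is invertible.*

**iii. Smoothness.** *For some $c_2>1/(2c_1)$, as $\xi\to\xi_0$ in $\mathcal M$,*

$$
P\psi_\xi=H_*(\theta-\theta_0)+D[\eta-\eta_0]+o(|\theta-\theta_0|)+O(\|\eta-\eta_0\|^{c_2}).
$$

**iv. Orthogonality.** *$D=0$.*

These correspond to Assumptions 1-i, 1-ii, 1-iv and 2-iii of [4], and we need them only at $A^*$. The expansion printed in Assumption 1-iv of [4] has inconsistent signs and a stray factor. We read it as the Taylor expansion above.

When mixed derivatives commute, condition iv gives the symmetric matrix

$$
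H_*=P\big[m_{11}-m_{22}[A^*][A^*]\big].
$$

Formula (10) of [4] has a plus sign here. Section 4.1 confirms that the minus sign is the correct one.

## 3 Method to estimate the path

### 3.1 Kernel representation

Let $\mathcal H_k$ be the RKHS of a kernel $k$ on $\mathcal Z$, with norm $\|\cdot\|_k$. In [4], weights $\hat w_j$ are fitted and the $n\times n$ matrix $G_{ij}=k(Z_i,Z_j)\hat w_j$ is formed. The estimator is defined by equation (16) there, namely

$$
\frac1n\big[I_n-G(G^TG)^{-1}G^T\big]\big(m_{1,\xi}(Z_i)\big)_{i=1}^n=0. \tag{5}
$$

Theorem 2 of [4] asserts that a consistent solution has a centered normal limit at rate $\sqrt n$.

**Proposition 1.**

*(i) Equation (5) holds at every $\xi$ at which $(G^TG)^{-1}$ exists.*

*(ii) Suppose that $B_0$ is compact on $\mathcal H_k$ and that $B_0^*B_0$ has a bounded inverse on $\mathcal H_k$. Then $\mathcal H_k$ has finite dimension, and $(G^TG)^{-1}$ does not exist for $n>\dim\mathcal H_k$.*

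Both compactness and invertibility are assumed in [4]. If both refer to $\mathcal H_k$, then by (ii) the estimator is undefined for large $n$.

Suppose instead that the assumptions are read in any way that leaves (5) defined near $\xi_0$. By (i), the sequence $(\theta_0+n^{-1/4}v,\eta_0)$ is then a consistent solution for any fixed $v\ne0$. Its error multiplied by $\sqrt n$ diverges, so the asserted limit fails. The estimating equation itself must therefore be changed.

We keep the scores in $\mathcal H_k$ and take paths from an RKHS $\mathcal H_l\subset\mathcal H$. The choice in [4] is $l=k$. For a constant $c^*>0$, put

$$
d(\xi)=|\theta-\theta_0|+\|\eta-\eta_0\|^{c^*}.
$$

**Assumption 2.** *There is a constant $C$ such that the following hold for all $\xi\in\mathcal M$ and $a\in\mathcal H_l$.*

**i. Kernel.** *The kernel $k$ is bounded and measurable, and $\mathcal H_k$ is separable.*

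**ii. Representation.** *Each $a_j^*$ belongs to $\mathcal H_l$. Each coordinate of $m_{1,\xi}$ belongs to $\mathcal H_k$ and has norm at most $C$. The map $B_\xi:\mathcal H_l\to\mathcal H_k$ is linear, with $\|B_\xi a\|_k\le C\|a\|_l$.*

**iii. Smoothness of the score operator.** *$\|(B_\xi-B_0)a\|_2\le C\,d(\xi)\,\|B_0a\|_2$.*

Condition ii is not a numbered assumption of [4]. However, that paper treats $B_\xi$ as an operator on $\mathcal H_k$ and applies operator norm bounds on that space to $m_{1,\xi}$. The condition is a real smoothness restriction, and it makes a separate entropy condition unnecessary.

Condition iii follows from Assumptions 2-ii and 3.4 of [4], when both are read for operators into $L^2(P)$ with the same norm on paths. Indeed, they give $\|a\|\le C'\|B_0a\|_2$ and $\|(B_\xi-B_0)a\|_2\le C_b\,d(\xi)\|a\|$, respectively. Proposition 2 treats the reading of Assumption 3.4 in the RKHS operator norm.

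### 3.2 Projection estimation

Fix $\lambda=\lambda_n>0$. For each coordinate $j$, regress the score for $\theta_j$ on the nuisance scores:

$$
\hat a_{j,\xi}=\arg\min_{a\in\mathcal H_l}\Big\{P_n\big(m_{1,\xi}^{(j)}-B_\xi a\big)^2+\lambda\|a\|_l^2\Big\}. \tag{6}
$$

With $\hat A_\xi=(\hat a_{1,\xi},\dots,\hat a_{p,\xi})$, the estimating function is

$$
\Psi_n(\xi)=P_n\big(m_{1,\xi}-B_\xi\hat A_\xi\big). \tag{7}
$$

It has a matrix form, as in the representer theorem [9]. Let $s_i\in\mathcal H_l$ represent the bounded functional $a\mapsto(B_\xi a)(Z_i)$, so that $s_i(x)=\big(B_\xi\, l(\cdot,x)\big)(Z_i)$. Put

$$
\Gamma_{ii'}=\langle s_i,s_{i'}\rangle_l,\qquad y_j=\big(m^{(j)}_{1,\xi}(Z_i)\big)_{i=1}^n .
$$

The function $\sum_i\alpha_is_i$ with $\alpha=(\Gamma+n\lambda I_n)^{-1}y_j$ solves the normal equation of the strictly convex problem (6). Hence

$$
\Psi_n^{(j)}(\xi)=\frac1n\mathbf 1^T\big[I_n-\Gamma(\Gamma+n\lambda I_n)^{-1}\big]y_j. \tag{8}
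$$

Like (5), this is computed from the kernel and the derivatives of $m$, without an analytic form of the projection.

### 3.3 Theory of the method

The next assumption is our addition.

**Assumption 3.**

**i. Penalty.** *The sequence $\lambda$ is deterministic, with $\lambda\to0$, $\sqrt n\,\lambda\to\infty$ and $n^{-c_1c^*}\sqrt\lambda=o(n^{-1/2})$.*

**ii. Continuity of the score.** *$\|m_{1,\hat\xi}-m_{1,0}\|_2=O_p\big(|\hat\theta-\theta_0|+\sqrt\lambda\big)$.*

For example, suppose that $c_1c^*>1/4$ and $\|m_{1,\xi}-m_{1,0}\|_2\le C\,d(\xi)$ on $\mathcal M$. Then, under Assumption 1-i, both conditions hold with $\lambda=n^{-1/2}\log n$.

One lemma bounds all the sampling errors.

**Lemma 1.** *Let Assumption 2-i hold, and let $\lambda\to0$ be any positive deterministic sequence. There are random variables $U_n=O_p(n^{-1/2})$ and $V_n=o_p((n\lambda)^{-1/2})$ such that, simultaneously for all $f,g\in\mathcal H_k$,*

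$$
|(P_n-P)(fg)|\le U_n\|f\|_k\|g\|_k,\qquad
|(P_n-P)f|\le V_n\big(\|f\|_2+\sqrt\lambda\,\|f\|_k\big).
$$

The corrected form of Theorem 2 of [4] is as follows.

**Theorem 1.** *Under Assumptions 1, 2 and 3,*

$$
\Psi_n(\hat\xi)=P_n\psi_0+H_*(\hat\theta-\theta_0)+o_p\big(n^{-1/2}+|\hat\theta-\theta_0|\big). \tag{9}
$$

*If also $\Psi_n(\hat\xi)=0$, or merely $\Psi_n(\hat\xi)=o_p(n^{-1/2})$, then*

$$
\sqrt n(\hat\theta-\theta_0)\ \xrightarrow{d}\ \mathcal N\big(0,\,H_*^{-1}\Sigma^*H_*^{-T}\big). \tag{10}
$$

The same proof gives two variants, which correspond to other readings of [4]. They are not needed for Theorem 1.

**Proposition 2.** *Theorem 1 remains true if Assumptions 2-iii and 3 are replaced by either of the following.*

*(a) $P_nB_{\hat\xi}a=0$ for all $a\in\mathcal H_l$, and $\|\psi_{\hat\xi}-\psi_0\|_2=o_p(1)$.*

*(b) The map $B_0:\mathcal H_l\to L^2(P)$ is injective, and $\|(B_\xi-B_0)a\|_k\le C\,d(\xi)\|a\|_l$ on $\mathcal M$, with $c_1c^*\ge1/2$. The penalty is deterministic, $\lambda\to0$, and*

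$$
n^{-1/2}+|\hat\theta-\theta_0|+\|m_{1,\hat\xi}-m_{1,0}\|_2^2=o_p(\lambda).
$$

The first condition in (a) holds when $\hat\eta$ is an interior maximizer of the empirical criterion, as in equation (2) of [4]. The projection term then vanishes, no extra rate condition is needed, and the result is a version of the theorem in [6].

## 4 Examples

### 4.1 Partially linear model

This example verifies the assumptions on the model in a case with an infinite dimensional nuisance parameter. Let

$$
Y=\theta_0X+\eta_0(T)+\epsilon,
$$

where $X$ and $Y$ are bounded and $T\in[0,1]$. Given $(X,T)$, let $\epsilon$ have mean zero and constant variance $\sigma^2>0$. Put $r_\xi=y-\theta x-\eta(t)$ and $m=-r_\xi^2/2$. Then $m_{1,\xi}=xr_\xi$ and $B_\xi a=a(t)r_\xi$.

Choose the kernels

$$
l(t,t')=1+\min(t,t'),\qquad k(z,z')=(1+xx'+yy')^2\,l(t,t').
$$

The space $\mathcal H_l$ is the first order Sobolev space, in which multiplication is a bounded bilinear map. The space $\mathcal H_k$ is its tensor product with the polynomials of degree at most two in $(x,y)$. Let $\mathcal H$ be $\mathcal H_l$ with the supremum norm, and let

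$$
\mathcal M=\{\xi:|\theta-\theta_0|\le1,\ \|\eta-\eta_0\|_l\le R\}.
$$

Assume that $\eta_0$ and $a^*(t)=E[X\mid T=t]$ belong to $\mathcal H_l$, and that $v=E(X-a^*(T))^2>0$.

Assumptions 2-i and 2-ii follow from this description of the spaces. Assumption 2-iii holds with $c^*=1$, because

$$
\|B_0a\|_2=\sigma\|a\|_2,\qquad \|r_\xi-r_0\|_\infty\le C\,d(\xi).
$$

Moreover $\psi_\xi=(x-a^*(t))r_\xi$, so $P\psi_\xi=-v(\theta-\theta_0)$ exactly. We have $H_*=-v$, $D=0$ and $\Sigma^*=\sigma^2v$.

Let $\hat\eta$ be any estimator in the above Sobolev ball with uniform error $O_p(n^{-c_1})$, where $c_1>1/4$. Take $\lambda=n^{-1/2}\log n$. By (9), the continuous function $\Psi_n(\cdot,\hat\eta)$ has opposite signs at $\theta_0\pm n^{-1/3}$ with probability tending to one. Thus a consistent root exists, and by (10) its asymptotic variance is $\sigma^2/v$.

Formula (10) of [4] would give the Hessian $-(v+2\|a^*\|_2^2)$. This yields the wrong variance whenever $\|a^*\|_2>0$.

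### 4.2 Sharpness of the rate

Let $Z=(U,V)$ consist of two independent uniform signs. For scalar $\theta$ and $\eta$, put

$$
m=-\tfrac12(U-\theta)^2+\eta V-\tfrac12(1+U)\eta^2 .
$$

Then $\xi_0=(0,0)$, $m_{1,\xi}=U-\theta$ and $B_\xi a=a\{V-\eta(1+U)\}$. It follows that $a^*=0$, $P\psi_\xi=-\theta$, $D=0$, $H_*=-1$ and $\Sigma^*=1$.

Assumptions 1-ii to 1-iv hold, with $c_2$ arbitrarily large. Assumption 2 holds with $c^*=1$, $\mathcal H_l=\mathbb R$, $k(z,z')=1\{z=z'\}$ and $\mathcal M=[-1,1]^2$. Assumption 3-ii also holds.

Take $\hat\eta=n^{-1/4}$, so that $c_1c^*=1/4$, and write $s=V-\hat\eta(1+U)$. Both $P_ns$ and $P_n(Us)$ equal $-n^{-1/4}+O_p(n^{-1/2})$, and $P_ns^2=1+o_p(1)$. For any $\lambda\to0$,

$$
\begin{aligned}
\Psi_n(\theta,\hat\eta)&=P_nU-\theta-\frac{P_n[(U-\theta)s]}{P_ns^2+\lambda}\,P_ns\\
&=P_nU-n^{-1/2}(1+o_p(1))-\theta(1+o_p(1)),
\end{aligned}
$$

where the remainders do not depend on $\theta$. The root is consistent, but $\sqrt n\,\hat\theta\xrightarrow{d}\mathcal N(-1,1)$.

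The calculation is the same with the exact projection coefficient $P[(U-\theta)s]/Ps^2$. So $c_1c^*>1/4$ cannot be relaxed to $c_1c^*\ge1/4$, even when the projection in (1) is known.

## 5 Conclusion

The estimating equation of [4] does not determine an estimator. With a ridge projection and the corrected Hessian, the intended limit holds under Assumptions 1–3. The proof needs only two variance bounds and the normal equation of the ridge regression. As in [4], consistency is a hypothesis. We do not treat scores or efficient paths outside the chosen kernel spaces.

## A Proof of Proposition 1

(i) The matrix $G$ is square. If $G^TG$ is invertible, then so is $G$, and

$$
G(G^TG)^{-1}G^T=GG^{-1}G^{-T}G^T=I_n .
$$

(ii) The identity of $\mathcal H_k$ equals $(B_0^*B_0)^{-1}B_0^*B_0$, which is compact. Hence $\dim\mathcal H_k<\infty$. Each column of $G$ lists the sample values of an element of $\mathcal H_k$, so $\operatorname{rank}G\le\dim\mathcal H_k$. ∎

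## B Proof of Lemma 1

Let $\kappa=\sup_zk(z,z)$. Every orthonormal basis $(e_j)$ of $\mathcal H_k$ satisfies $\sum_je_j(z)^2=k(z,z)\le\kappa$. The form $(f,g)\mapsto P(fg)$ is therefore given by a positive operator of trace at most $\kappa$. Choose a basis that diagonalizes it, so that

$$
P(e_ie_j)=\mu_j1\{i=j\},\qquad \sum_j\mu_j\le\kappa .
$$

Define

$$
U_n^2=\sum_{i,j}\big[(P_n-P)(e_ie_j)\big]^2,\qquad
V_n^2=\sum_j\frac{[(P_n-P)e_j]^2}{\mu_j+\lambda}.
$$

The expansion $f=\sum_jf_je_j$ converges uniformly, and $\sum_j(\mu_j+\lambda)f_j^2=\|f\|_2^2+\lambda\|f\|_k^2$. Both inequalities now follow from the Cauchy–Schwarz inequality.

Bounding variances by second moments gives

$$
nEU_n^2\le P\sum_{i,j}e_i^2e_j^2\le\kappa^2,\qquad
n\lambda\,EV_n^2\le\sum_j\frac{\lambda\mu_j}{\mu_j+\lambda}\to0 .
$$

The limit holds by dominated convergence, since the $j$th term is at most $\min(\lambda,\mu_j)$. Markov's inequality gives the stated orders. ∎

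## C Proof of Theorem 1

We prove (9) one coordinate at a time and omit the coordinate index. Write

$$
B=B_{\hat\xi},\quad \psi=\psi_{\hat\xi},\quad h=\hat a_{\hat\xi}-a^*,\quad N^2=\|Bh\|_2^2+\lambda\|h\|_l^2,
$$

$$
\delta=|\hat\theta-\theta_0|,\quad d=d(\hat\xi),\quad \rho=\delta+\sqrt\lambda .
$$

Assumption 3-i implies $n^{-c_1c^*}=o(\sqrt\lambda)$. Hence $d=\delta+O_p(n^{-c_1c^*})=O_p(\rho)=o_p(1)$. We may therefore work on the event where $\hat\xi\in\mathcal M$ and $Cd\le1/2$.

On this event, Assumption 2-iii gives $\|B_0h\|_2\le2\|Bh\|_2\le2N$. Assumptions 2 and 3-ii then give

$$
\begin{gathered}
\|(B-B_0)h\|_2\le2CdN,\qquad \|Bh\|_k\le CN/\sqrt\lambda,\\
\|\psi-\psi_0\|_2=O_p(\rho),\qquad \|\psi\|_k+\|\psi_0\|_k=O(1).
\end{gathered} \tag{11}
$$

**Step 1. The error of the path.** The residual in (6) is $\psi-Bh$. The normal equation in the direction $h$ is therefore $P_n[(\psi-Bh)Bh]=\lambda\langle a^*+h,h\rangle_l$. Using (3), we rearrange it as

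$$
\begin{aligned}
N^2+(P_n-P)(Bh)^2={}&P[(\psi-\psi_0)Bh]+P[\psi_0(B-B_0)h]\\
&+(P_n-P)(\psi\,Bh)-\lambda\langle a^*,h\rangle_l .
\end{aligned} \tag{12}
$$

Since $\sqrt n\,\lambda\to\infty$, we have $U_n=o_p(\lambda)$. By Lemma 1 and (11), the left side is at least

$$
(1-C^2U_n/\lambda)N^2=(1-o_p(1))N^2 .
$$

By the Cauchy–Schwarz inequality, Lemma 1 and (11), the four terms on the right are, in order,

$$
O_p(\rho)N,\qquad O(d)N,\qquad o_p(\sqrt\lambda)N,\qquad O(\sqrt\lambda)N .
$$

Hence $N=O_p(\rho)$.

**Step 2. The expansion.** We have $\Psi_n(\hat\xi)=P_n(\psi-Bh)$. By (2), $P\psi_0=0$ and $PB_0h=0$. Therefore

$$
\Psi_n(\hat\xi)=P_n\psi_0+P\psi+(P_n-P)(\psi-\psi_0-Bh)-P(B-B_0)h. \tag{13}
$$

By Assumption 1, the second term is the relevant coordinate of $H_*(\hat\theta-\theta_0)$, up to $o_p(\delta+n^{-1/2})$.

By Lemma 1, (11) and Step 1, the third term is bounded in absolute value by

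$$
V_n\,O_p(\rho)=o_p\Big(\frac{\delta+\sqrt\lambda}{\sqrt{n\lambda}}\Big)=o_p(\delta+n^{-1/2}).
$$

By (11), Step 1 and Assumption 3-i, the fourth term is bounded in absolute value by

$$
2CdN=O_p\big((\delta+n^{-c_1c^*})(\delta+\sqrt\lambda)\big)=o_p(\delta+n^{-1/2}).
$$

This proves (9).

**Step 3. The limit.** Suppose that $\Psi_n(\hat\xi)=o_p(n^{-1/2})$. The vector $\psi_0$ is bounded and centered, so $P_n\psi_0=O_p(n^{-1/2})$. Since $H_*$ is invertible, (9) gives $\delta\le O_p(n^{-1/2})+o_p(1)\delta$. Thus $\delta=O_p(n^{-1/2})$, and (9) becomes

$$
\sqrt n(\hat\theta-\theta_0)=-H_*^{-1}\sqrt n\,P_n\psi_0+o_p(1).
$$

The central limit theorem gives (10). ∎

## D Proof of Proposition 2

We keep the notation of Appendix C. In both cases the second term of (13) and Step 3 are unchanged.

(a) Here $\Psi_n(\hat\xi)=P_n\psi$, so (13) holds with $h$ replaced by zero. Choose a positive deterministic sequence $\tau_n\to0$ such that $\|\psi-\psi_0\|_2=O_p(\sqrt{\tau_n})$. Since $\|\psi-\psi_0\|_k=O_p(1)$, Lemma 1 with $\tau_n$ in place of $\lambda$ gives $(P_n-P)(\psi-\psi_0)=o_p(n^{-1/2})$. This proves (9).

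(b) Now $d=\delta+O_p(n^{-1/2})=o_p(\lambda)$. The RKHS norm bounds in (11) still hold. The other two bounds become

$$
\|\psi-\psi_0\|_2=o_p(\sqrt\lambda),\qquad
\|(B-B_0)h\|_2=O(d)\|h\|_l=o_p(\sqrt\lambda)N .
$$

In particular, $\|B_0h\|_2\le2N$ with probability tending to one.

Because $B_0:\mathcal H_l\to L^2(P)$ is injective, its adjoint has dense range. Given $\varepsilon>0$, choose $g\in L^2(P)$ with $\|a^*-B_0^*g\|_l\le\varepsilon$. Then

$$
\lambda|\langle a^*,h\rangle_l|\le\big(\varepsilon+2\sqrt\lambda\,\|g\|_2\big)\sqrt\lambda\,N .
$$

As $\varepsilon$ is arbitrary, all four terms on the right of (12) are $o_p(\sqrt\lambda)N$. Hence $N=o_p(\sqrt\lambda)$ and $\|h\|_l=o_p(1)$.

The third term of (13) is bounded as before. The fourth is $O(d)\|h\|_l=o_p(\delta+n^{-1/2})$. This proves (9). ∎
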